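# THE COST OF SOURCE-TARGET-WISE PRIVACY FOR ADDITIVE FUNCTIONALS IN SPARSE TRANSFER LEARNING: CONTRASTS, NORMS AND THE NUMBER OF SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence intervals for an arbitrary additive functional $\sum_jF_j(\beta_j)$ of the coefficient in a sparse partial linear model. The target has $n_0$ records and is assisted by $K$ linear sources of size $n$. All communication is $(\epsilon,\delta)$-differentially private. We assume Gaussian errors, sub-Gaussian designs with sparse precision matrices, a common support of size $s$, and source coefficients within $n_0^{-1/2}$ of the target. We also assume $n_0\le n\le p$, $\epsilon\le1$, $\delta\le1/(np)$ and, up to logarithms, $s\lesssim n\epsilon^2$ and $K\lesssim n/s^2$. One explicit modulus then governs the cost of privacy. It bounds the error of every interactive protocol from below. After a polylogarithmic change of scale, it also bounds the error of a three-round protocol, apart from a transfer term and a non-private plug-in term. We deduce minimax rates up to logarithms for concave sparsity measures and for the number of signals above a given strength. Under stronger sparsity conditions, we do the same for every linear contrast and for the squared norm. These rates can be $\sqrt s$ times smaller than those obtained by treating privacy as an inflated noise level. The lower bound rests on a new variance inequality for approximate counting.

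*Key words and phrases:* Transfer learning, partial linear model, differential privacy, functional estimation, interactive protocol, minimax lower bound.

## 1. Introduction

The partial linear model (PLM)
$$Y=X^\top\beta+g(W)+e,\qquad\beta\in\mathbb R^p,$$
separates the effects of interest from a nonparametric adjustment. When $\beta$ is sparse and $p$ is large, a study often reports a summary of $\beta$. Examples are the score $x^\top\beta$ of a new individual, the total effect $\|\beta\|_1$, the signal energy $\|\beta\|_2^2$, and the number of false null hypotheses. Each is an *additive functional*
$$F(\beta)=\sum_{j=1}^pF_j(\beta_j),\qquad F_j(0)=0.\tag{1.1}$$
Without privacy, the difficulty of such problems comes largely from coefficients that are too small to detect. At noise variance $v$ and for $s\le\sqrt p$, they cause errors of order $s\sqrt v$ for $\sum_j\beta_j$ and $sv$ for $\|\beta\|_2^2$, up to logarithms (Collier et al., 2017). See Cai and Guo (2017) for regression, and Xie and Huang (2025) for general loadings.

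Transfer learning brings in data from other institutions, which may not trust one another. Zhu et al. (2026) proposed a method for the sparse PLM under source-target-wise differential privacy (STDP). With $K$ sources of size $n$, the privacy term in their estimation bound is $\sqrt{sv}$ up to logarithms, where
$$v=\frac{p}{Kn^2\epsilon^2}.$$
They note that their intervals gain no first-order reduction in width from the sources. Li et al. (2024) study estimation under a closely related constraint. The sparse private intervals of Cai et al. (2026) and Zhang et al. (2024) use a trusted server. It is therefore natural to ask how much mutually distrustful sources can contribute to inference.

For private functional estimation, Rohde and Steinberger (2020) developed a modulus theory in the local model, and Butucea et al. (2023) treated the quadratic functional of a smooth density. Interactive lower bounds are available for estimating whole vectors (Braverman et al., 2016; Duchi and Rogers, 2019; Acharya et al., 2023; Auddy et al., 2026). Those arguments show that a protocol cannot locate most signals. This does not prevent it from counting them. The related gap-majority problem has been studied in communication complexity by Woodruff and Zhang (2012) and Sawettamalya and Yu (2026). To our knowledge, no earlier result gives the cost of privacy for the class (1.1).

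Under Assumptions 1–3 below, our contributions are as follows.

- We introduce a modulus $\Psi$, defined for arbitrary $F_1,\dots,F_p$. A three-round protocol reproduces a plug-in estimator of pooled, non-private accuracy to within $\Psi$ (Theorem 1).
- We prove that $\Psi$, at a polylogarithmically smaller scale, is a lower bound for all protocols (Theorem 2). The number of rounds is unrestricted, and records may be reused.
- We obtain matching rates for the four examples above, under the further conditions in Corollaries 1 and 2. When $s/(Kn)\le v\le1/n$, the privacy terms for $\sum_j\beta_j$ and $\|\beta\|_2^2$ are $\sqrt{sv}$ and $\sqrt s\,v$. Both are $\sqrt s$ times smaller than in a Gaussian experiment with noise variance $v$.

NOTATION: We write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. The map $\Pi_t$ truncates a number to $[-t,t]$. For $x\in\mathbb R^p$, let $|x_{(1)}|\ge\dots\ge|x_{(p)}|$ and $\|x\|_{(m)}^2=\sum_{j\le m}x_{(j)}^2$. For a set $\theta$, we abbreviate $\theta\cup\{j\}$ and $\theta\setminus\{j\}$ to $\theta+j$ and $\theta-j$. Constants $c,C$, and those in $\lesssim$, depend only on $L_0$ and $\alpha$ below. We put
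$$N=Kn,\qquad B=Kn^2\epsilon^2,\qquad v=p/B,\qquad\bar v=v\wedge n^{-1},\qquad L=\log(Np/\delta).$$
Finally, $a\approx b$ means $cL^{-C}b\le a\le CL^Cb$.

Section 2 describes the problem and the method, and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2. Background and Method

### 2.1 Problem Setup

We use the models of Zhu et al. (2026):
$$\textbf{Target: }Y=X^\top\beta^{(0)}+g(W)+e,\qquad\textbf{Source }k\in[K]\textbf{: }Y=X^\top\beta^{(k)}+e.$$
The sites are independent. The target holds $n_0$ i.i.d. records and each source holds $n$. The function $g$ ranges over any class containing zero. The estimand is $F(\beta^{(0)})$, where each $F_j$ in (1.1) is measurable and bounded on bounded sets.

A *protocol* has finitely many steps. At each step, public randomness and the earlier messages determine a site. That site broadcasts a message computed from these quantities, its own data and its own randomness. The *transcript* $T$ consists of the public randomness and all messages.

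**Definition 1.** A protocol is $(\epsilon,\delta)$-STDP if
$$\mathbb P(T\in\mathcal S\mid\mathcal D)\le e^\epsilon\,\mathbb P(T\in\mathcal S\mid\mathcal D')+\delta$$
for every measurable $\mathcal S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record at one site.

This is the requirement of Zhu et al. (2026), imposed on the whole transcript so that no server is trusted. It includes the protocols of Li et al. (2024).

Fix $\alpha\in(0,1/10]$. Let $\mathcal R(F)$ be the infimum of the numbers $t$ for which some STDP protocol and some estimator $\hat F(T)$ satisfy
$$\mathbb P\{|\hat F-F(\beta^{(0)})|\le t\}\ge1-\alpha$$
for every model obeying Assumptions 1 and 2. Thus $\mathcal R(F)$ is the minimax half-length of a fixed-length confidence interval.

### 2.2 A Modulus for the Cost of Privacy

Let $\omega_j(a)=\sup_{|x|\le a}|F_j(x)|$, and let $\omega_{(d)}(a)$ be the $d$-th largest of these $p$ numbers. For $\kappa>0$, define
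$$\Psi(\kappa)=\sup\left\{\omega_{(d)}(\kappa a)\min\left(s,\sqrt{\frac{sd}{Ba^2}}\right):\ N^{-1/2}\le a\le n^{-1/2},\ \ d\in[p],\ \ d\ge Ba^2\right\}.\tag{2.1}$$

The formula has a sampling interpretation. A single source can find coefficients larger than $n^{-1/2}$, while those smaller than $N^{-1/2}$ are invisible even in the pooled data. At an intermediate scale $a$, the sources can afford to inspect about $Ba^2$ coordinates. Suppose that $s$ signals lie among $d$ relevant coordinates. Inspecting a random fraction $Ba^2/d$ of these coordinates counts the signals with error $\sqrt{sd/(Ba^2)}$. Each miscounted signal costs $\omega_{(d)}(a)$.

### 2.3 The Method

Each source first forms a statistic that has both small bias and small sensitivity. Put
$$\varrho(y)=\tfrac12\min(y^2,C_1L),\qquad\mathcal W=\{w:\|w\|_0\le2s,\ \|w\|_2\le L_0+1\}.$$
Using its own records, source $k$ computes
$$M_j^\pm=\max_{w\in\mathcal W}\Big\{w_j-\frac1n\sum_{i=1}^n\varrho(X_i^\top w\mp Y_i)\Big\},\qquad Z_j^{(k)}=\frac{M_j^+-M_j^-}2.\tag{2.2}$$
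Optimal values have small sensitivity even when their maximizers do not. Lemma 1 shows that $Z^{(k)}$ has the same expansion as a debiased LASSO estimator.

Set $\kappa_+=C_3L^3$ and $t_\ell=2^\ell N^{-1/2}\wedge n^{-1/2}$ for $0\le\ell\le M$, where $M$ is the first index with $t_M=n^{-1/2}$. Let $d_{\ell j}$ be the rank of $\omega_j(\kappa_+t_\ell)$ in decreasing order, with ties broken by index. Define
$$\pi_{\ell j}=1\wedge\frac{Bt_\ell^2}{d_{\ell j}}.$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

We use the *peeling* algorithm of Dwork et al. (2021). In each of $s$ steps, it selects the remaining index that maximizes $|Z_j^{(k)}|$ plus fresh Laplace noise. It then releases the selected values with fresh Laplace noise.

---

**Algorithm 1** Private Estimation of an Additive Functional

**INPUT:** The functions $F_j$, and a public set $H\subset[p]$, possibly empty, of coordinates that are never thresholded.

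1. **Large signals.** Each source applies peeling to $Z^{(k)}$ with Laplace scale $C_2L^{3/2}\sqrt s/(n\epsilon)$. Let $S$ contain every index with a released absolute value above $\kappa_+n^{-1/2}/2$.

2. **Random inspection.** Draw public independent uniform variables $\eta_1,\dots,\eta_p$ on $[0,1]$. For $\ell\in[M]$, let $J_\ell=\{j:\eta_j\le\pi_{\ell j}\}$. Abort if some $|J_\ell|>12LBt_\ell^2$. Otherwise each source releases $Z_j^{(k)}+\mathrm N(0,C_2^2L^5Kt_\ell^2)$ for every $\ell$ and $j\in J_\ell$. Add $j$ to $S$ if, for some such $\ell$, the average release exceeds $\kappa_+t_\ell/8$ in absolute value.

3. **Measurement.** Abort if $|S|>s$. Otherwise each source releases $Z_j^{(k)}+\mathrm N(0,1/n)$ for $j\in S\cup H$. Call the averages $\tilde\beta_j$.

**OUTPUT:** Zero after an abort, and otherwise $\hat F=\sum_{j\in H}F_j(\tilde\beta_j)+\sum_{j\in S\setminus H}\gamma_jF_j(\tilde\beta_j)$, where
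$$\gamma_j=\begin{cases}0,&|\tilde\beta_j|\le\kappa_+t_0,\\ \mathbb I(j\in J_\ell)/\pi_{\ell j},&\kappa_+t_{\ell-1}<|\tilde\beta_j|\le\kappa_+t_\ell,\quad\ell\in[M],\\ 1,&|\tilde\beta_j|>\kappa_+t_M.\end{cases}$$

---

Sampling by magnitude, and giving coordinates random precisions, are ideas from streaming algorithms (Indyk and Woodruff, 2005; Andoni et al., 2011). Local selection by holders of several records appears in Ma et al. (2024).

When $F_1=\dots=F_p$, the transcript does not depend on the common function. One release then serves all such functionals.

## 3. Theoretical Results

### 3.1 Upper and Lower Bounds

**Assumption 1.** At each site, $X$ is centered and $\mathbb E\exp(u^\top X)\le\exp(L_0\|u\|_2^2/2)$ for all $u$, where $L_0\ge1$. Its covariance $\Sigma^{(k)}$ has eigenvalues in $[1/L_0,L_0]$. Each column of $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$ has at most $s$ nonzero entries. The errors are centered Gaussian, independent of the covariates, with variance at most one.

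**Assumption 2.** The union of the supports of $\beta^{(0)},\dots,\beta^{(K)}$ has at most $s$ elements. For all $k$, $\|\beta^{(k)}\|_2\le r$ and $\|\beta^{(k)}-\beta^{(0)}\|_2\le h$. Here $\sqrt{s/n}\le r\le1$ and $0\le h\le r\wedge n_0^{-1/2}$.

**Assumption 3.** We have $n_0\le n\le p$, $0<\epsilon\le1$ and $0<\delta\le1/(np)$. For a sufficiently small constant $c_0$,
$$sL^4\le c_0n\epsilon^2,\qquad Ks^2L^3\le n.$$

The covariances are unknown and may differ between sites. A condition of the form $s\lesssim n\epsilon^2$ also appears in Theorem 2 of Zhu et al. (2026). The bound on $K$ is, up to logarithms, the usual one for averaging debiased estimators (Battey et al., 2018).

Two ordinary moduli describe the errors that are not caused by privacy.

- Let $\Omega_2(t)$ be the supremum of $|F(\beta)-F(\beta')|$ over pairs with $\|\beta\|_2,\|\beta'\|_2\le r$, joint support of size at most $s$, and $\|\beta-\beta'\|_2\le t$.
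- Let $\Omega_\infty(t)$ be the same supremum over pairs with $\|\beta\|_0\le s$, $\|\beta\|_2\le r$, $\operatorname{supp}\beta'\subset\operatorname{supp}\beta$, and $\|\beta-\beta'\|_\infty\le t$.

For the analysis, draw the noise in Step 3 for all coordinates, released or not, so that $\tilde\beta\in\mathbb R^p$. Put
$$\beta_j^\flat=\tilde\beta_j\,\mathbb I\big(j\in H\text{ or }|\tilde\beta_j|>\kappa_+N^{-1/2}\big),\qquad\bar\beta=\frac1K\sum_{k=1}^K\beta^{(k)}.$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and $|H|L^4\le c_0n\epsilon^2$. Then Algorithm 1 is $(\epsilon,\delta)$-STDP. With probability at least $1-\alpha/2$,
$$\|\tilde\beta-\bar\beta\|_\infty\le\kappa_+N^{-1/2}/8\qquad\text{and}\qquad|\hat F-F(\beta^\flat)|\le12\Psi(\kappa_+)/\alpha.$$
In particular, for every additive functional,
$$\mathcal R(F)\le C\Psi(C_3L^3)+\Omega_2(h)+\Omega_\infty(2C_3L^3N^{-1/2}).\tag{3.1}$$

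**Theorem 2.** Under Assumptions 1–3, every additive functional satisfies
$$\mathcal R(F)\ge c\,\big\{\Psi(cL^{-1/2})+\Omega_2(h)\big\}.\tag{3.2}$$
This remains true if it is known that $g=0$ and that every $\Sigma^{(k)}$ is the identity.

The last term of (3.1) is the usual bound for a thresholded plug-in estimator based on $N$ non-private records. Apart from this term, the two bounds differ only by constants and by the scale at which $\Psi$ is evaluated. If $\omega_j(2a)\le C\omega_j(a)$ for all $j$ and $a$, the change of scale costs a polylogarithmic factor.

**Remark 1.** A test between zero and $s$ signals captures only the case where the minimum in (2.1) equals $s$. For the squared norm and for counting, we must also show that about $s$ and about $s+\Delta$ signals are indistinguishable when $\Delta\ll s$. This has to hold although the protocol may locate many signals. Lemma 2 reduces the question to first and second differences of Hellinger affinities. Privacy bounds the first differences. Conditional independence of the sites bounds the second.

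### 3.2 Contrasts and Norms

**Corollary 1.** Suppose that Assumptions 1–3 hold.

(i) Let $F(\beta)=\sum_jG(|\beta_j|)$, where $G$ is concave and nondecreasing with $G(0)=0$. Then
$$\mathcal R(F)\approx s\,G\left(\frac h{\sqrt s}+\frac1{\sqrt N}+\min\Big\{\frac1{\sqrt n},\sqrt{\frac vs}\Big\}\right).$$

For (ii) and (iii), assume also that $s^2L^4\le c_0n\epsilon^2$ and $Ks^4L^4\le n$.

(ii) For every $x\in\mathbb R^p$, the contrast $F(\beta)=x^\top\beta$ satisfies
$$\mathcal R(F)\approx h\|x\|_{(s)}+\frac{\|x\|_{(s^2)}}{\sqrt N}+\max_{d\in[p]}|x_{(d)}|\min\left\{\frac s{\sqrt n},\sqrt{\frac{sd}{Kn^2\epsilon^2}}\right\}.$$

(iii) For $F(\beta)=\|\beta\|_2^2$,
$$\mathcal R(F)\approx rh+\frac r{\sqrt N}+\frac sN+\min\left\{\frac sn,\ \sqrt{\frac{sv}n},\ \sqrt s\,v\right\}.$$

Part (i) covers $\sum_j|\beta_j|^\gamma$ for $0<\gamma\le1$. Take $h=0$ and ignore logarithms. For these functionals, privacy is free when $p\le sn\epsilon^2$. On the other hand, all $K$ sources together are no better than one when $K\le p/(sn\epsilon^2)$.

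As an example, let $\epsilon=1$, $h=0$, $s=n^{0.1}$, $K=n^{0.5}$ and $p=n^{1.3}$. The optimal private rate for $\sum_j\beta_j$ is then $n^{-0.55}$. The rate is $n^{-0.4}$ for one source, $n^{-0.5}$ in a Gaussian experiment with variance $v$, and $n^{-0.65}$ without privacy.

### 3.3 The Number of Non-Null Hypotheses

Consider the hypotheses $\beta_j^{(0)}=0$, $j\in[p]$. Let $\mathcal R_0(a_0)$ be the minimax half-length for $\|\beta^{(0)}\|_0$ over the subclass in which $h=0$ and every nonzero coefficient has magnitude at least $a_0$.

**Corollary 2.** Suppose that Assumptions 1–3 hold. If $4\kappa_+N^{-1/2}\le a_0\le c\sqrt{\bar v/L}$, then
$$\mathcal R_0(a_0)\approx\min\big(s,\sqrt{sv}/a_0\big).$$
If $a_0\ge4\kappa_+\sqrt{\bar v}$, then $\mathcal R_0(a_0)=0$.

Within the first range, counting with error $o(s)$ becomes possible at strength $\sqrt{v/s}$, up to logarithms. The error then stays at least of order $\sqrt s$ until a polylogarithmic window around $\sqrt{\bar v}$, where it falls to zero.

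## 4. Discussion

In the regime studied here, random inspection of coordinates attains the privacy term for every additive functional, up to a polylogarithmic change of scale. Algorithm 1 does not use the target sample. For the functionals in the corollaries, no use of that sample improves the rate by more than logarithms, even when $g$ is known.

Three limitations remain. First, we have not identified the exact non-private term for a general $F$; the term $\Omega_\infty$ is only an upper bound for it. Second, (2.2) is a best-subset computation. If $\Sigma^{(k)}$ is known, Theorem 1 holds with $Z^{(k)}$ replaced by the sample mean of $\Theta^{(k)}XY$, truncated coordinatewise at $C_1L/2$. The protocol then runs in polynomial time, given the ranks $d_{\ell j}$. Third, we take $s$ and the transferable sources as known, and we do not treat $h>n_0^{-1/2}$.

## Supplementary Materials

Taking $c_0$ small makes $n$ and $L$ larger than any required constant.

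### S1. Proof of Theorem 1

**Lemma 1.** Changing one record changes each $Z_j^{(k)}$ by at most $C_1L/n$. With probability at least $1-e^{-L}$, for all $k\in[K]$,
$$\Big\|Z^{(k)}-\beta^{(k)}-\frac1n\sum_i\Theta^{(k)}X_i^{(k)}e_i^{(k)}\Big\|_\infty\le\frac{CsL^2}n,\tag{S1}$$
and
$$\|Z^{(k)}-\beta^{(k)}\|_\infty\le C\sqrt{L/n},\qquad\Big\|\frac1K\sum_kZ^{(k)}-\bar\beta\Big\|_\infty\le C\sqrt{L/N}.\tag{S2}$$

*Proof.* The sensitivity bound follows from $0\le\varrho\le C_1L/2$.

Fix $k$, $j$ and a sign, and drop the index $k$. The vector $w^\pm=\Theta_j\pm\beta$ belongs to $\mathcal W$. For $w\in\mathcal W$, put $u=w-w^\pm$ and
$$f_w=\varrho(X^\top w\mp Y)-\varrho(X^\top w^\pm\mp Y)-u_j.$$
With $y^2/2$ in place of $\varrho(y)$, the mean of $f_w$ would be $u^\top\Sigma u/2$. The arguments of $\varrho$ are uniformly sub-Gaussian, so truncation changes this mean by at most $1/n$ when $C_1$ is large. Also $|f_w-\mathbb Ef_w|\le C_1L$. Since $|\varrho(y)-\varrho(y')|\le|y-y'|(|y|+|y'|)/2$, we have $\operatorname{Var}f_w\le C\|u\|_2^2$.

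The set $\mathcal W$ has an $\ell_1$-net of radius $1/n$ and size at most $e^{CsL}$. By Bernstein's inequality, with probability at least $1-e^{-4L}$, all points of the net satisfy
$$\frac1n\sum_if_w(X_i,Y_i)\ge\frac{\|u\|_2^2}{2L_0}-\frac1n-C\|u\|_2\sqrt{\frac{sL}n}-\frac{CsL^2}n\ge-\frac{C'sL^2}n.$$

Outside a further event of probability $e^{-4L}$, all covariate entries are at most $C\sqrt L$ in absolute value and no truncation occurs at $w^\pm$. The empirical mean of $f_w$ is then $CL$-Lipschitz in the $\ell_1$ norm of $w$, so the last bound extends to $\mathcal W$. Hence $M_j^\pm$ exceeds the objective at $w^\pm$ by an amount in $[0,CsL^2/n]$.

Since $X^\top w^\pm\mp Y=X^\top\Theta_j\mp e$, half the difference of the two objectives at $w^\pm$ is
$$\beta_j+\frac1{4n}\sum_i\big\{(X_i^\top\Theta_j+e_i)^2-(X_i^\top\Theta_j-e_i)^2\big\}=\beta_j+\frac1n\sum_i\Theta_j^\top X_ie_i.$$
A union bound gives (S1). Assumption 3 implies $sL^2/n\le\sqrt{L/N}$, so (S2) follows from Bernstein's inequality for sub-exponential variables. ∎

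**Privacy.** We use two standard results for a vector whose coordinates have sensitivity at most $\Delta_0$, with $\epsilon'\le1/2$ and $\delta'\le1/10$.

- Peeling is $(\epsilon',\delta')$-private when its Laplace scale is at least $C\Delta_0\sqrt{s\log(1/\delta')}/\epsilon'$ (Dwork et al., 2021; Cai et al., 2021).
- Adding independent $\mathrm N(0,\sigma_i^2)$ noise is $(\epsilon',\delta')$-private when $\sum_i\Delta_0^2/\sigma_i^2<\epsilon'^2/\{2\log(1.25/\delta')\}$ (Dwork and Roth, 2014, Theorem A.1, after rescaling the coordinates).

Take $\Delta_0=C_1L/n$. Since $M\le L$, the sum in the second result is at most $12C_1^2\epsilon^2/(C_2^2L)$ in Step 2. It is at most $2c_0C_1^2\epsilon^2/L^2$ in Step 3. Each step is thus $(\epsilon/3,\delta/3)$-private given the earlier messages. Adaptive composition proves the privacy claim.

**Accuracy.** Draw the noise in Step 2 for all pairs $(\ell,j)$, independently of $\eta=(\eta_1,\dots,\eta_p)$. Let $\mathcal E$ be the event on which:

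- (S2) holds;
- all Laplace variables are at most $C\sqrt{L/n}$ in absolute value;
- every level-$\ell$ average in Step 2 is within $\kappa_+t_\ell/8$ of $\bar\beta_j$;
- $\|\tilde\beta-\bar\beta\|_\infty\le\kappa_+t_0/8$.

With probability $1-e^{-L}$, the largest Laplace variable is $O(L^{5/2}\sqrt s/(n\epsilon))=O(\sqrt{L/n})$. The averaged Gaussian noise has standard deviation $C_2L^{5/2}t_\ell$ in Step 2 and $t_0$ in Step 3. Hence $\mathbb P(\mathcal E^c)\le Ce^{-L}$ for large $C_3$. The event $\mathcal E$ and the vector $\tilde\beta$ are jointly independent of $\eta$.

We have $\mathbb E|J_\ell|\le Bt_\ell^2(1+\log p)\le2LBt_\ell^2$ and $Bt_\ell^2\ge n\epsilon^2$. By Chernoff's inequality, Step 2 aborts with probability at most $e^{-L}$.

Suppose that $\mathcal E$ holds and Step 2 does not abort. No index outside the common support enters $S$, so Step 3 does not abort. Moreover, $S$ contains every $j$ with $\gamma_j\ne0$, for the following reasons.

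- If $|\tilde\beta_j|>\kappa_+t_M$, then $|\beta_j^{(k)}|\ge7\kappa_+t_M/8$ for some source $k$. That source selects no index outside its support before it selects $j$. It therefore selects $j$ within $s$ steps, and the released value exceeds the threshold.
- If $\kappa_+t_{\ell-1}<|\tilde\beta_j|\le\kappa_+t_\ell$ and $j\in J_\ell$, then $|\bar\beta_j|\ge3\kappa_+t_\ell/8$. The average in Step 2 has magnitude at least $\kappa_+t_\ell/4$.

Let $I$ be the set of $j\notin H$ with $\kappa_+t_0<|\tilde\beta_j|\le\kappa_+t_M$. On $\mathcal E$ we have $|I|\le s$. For $j\in I$, write $\pi_j=\pi_{\ell j}$, where $\ell$ is the level of $\tilde\beta_j$. We have shown that $\hat F-F(\beta^\flat)$ equals
$$\Xi=\sum_{j\in I}F_j(\tilde\beta_j)\Big\{\frac{\mathbb I(\eta_j\le\pi_j)}{\pi_j}-1\Big\}.$$

Condition only on the data and the noise, on $\mathcal E$. The summands of $\Xi$ are then independent and centered, and those with $\pi_j=1$ vanish. For the others, $(t_\ell,d_{\ell j})$ is admissible in (2.1), so
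$$|F_j(\tilde\beta_j)|\min\big(s,\sqrt{s/\pi_j}\big)\le\Psi(\kappa_+).$$
A summand with $\pi_j\ge1/s$ thus has variance at most $\Psi(\kappa_+)^2/s$. A summand with $\pi_j<1/s$ has mean absolute value at most $2\Psi(\kappa_+)/s$. The conditional mean of $|\Xi|$ is therefore at most $3\Psi(\kappa_+)$, and Markov's inequality proves the probability statement.

For (3.1), take $H=\emptyset$. On $\mathcal E$, we have $\operatorname{supp}\beta^\flat\subset\operatorname{supp}\bar\beta$ and $\|\beta^\flat-\bar\beta\|_\infty\le2\kappa_+t_0$. Finally, $|F(\bar\beta)-F(\beta^{(0)})|\le\Omega_2(h)$. ∎

### S2. A Variance Inequality for Counting

The next lemma applies to any statistical experiment indexed by subsets. Its proof is a discrete version of the commutator argument behind the Cramér–Rao and uncertainty inequalities.

**Lemma 2.** Let $\theta$ contain each element of a finite set $A$ independently with probability $q\in(0,1)$. Given $\theta$, let an observation $O$ have density $f_\theta$. Put $\rho(\theta,\theta')=\int\sqrt{f_\theta f_{\theta'}}$ and
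$$\Gamma_1=\mathbb E\sum_{j\in A\setminus\theta}\{1-\rho(\theta,\theta+j)\},$$
$$\Gamma_2=\mathbb E\sum_{i,j\in A\setminus\theta,\ i\ne j}\{\rho(\theta+i,\theta+j)-\rho(\theta,\theta+i+j)\},$$
where the pairs are ordered. Then
$$\operatorname{Var}\,\mathbb E(|\theta|\mid O)\le2q\Gamma_1+2q^2\Gamma_2.$$

*Proof.* Let $\pi$ be the law of $\theta$. Define
$$\psi_\theta=\sqrt{\pi(\theta)f_\theta},\qquad\chi_\theta=\sum_{j\in\theta}\psi_{\theta-j}-\sum_{j\in A\setminus\theta}\psi_{\theta+j}.$$
Group the terms by the edges $(\theta,\theta+j)$ of the cube. Pointwise in $O$, this gives
$$\sum_\theta\psi_\theta\chi_\theta=0,\qquad\sum_\theta|\theta|\psi_\theta\chi_\theta=\sum_\theta\sum_{j\notin\theta}\psi_\theta\psi_{\theta+j}.$$
Write $\hat V=\mathbb E(|\theta|\mid O)$. Since $\pi(\theta+j)=\pi(\theta)q/(1-q)$,
$$\int\sum_\theta(|\theta|-\hat V)\psi_\theta\chi_\theta=\sqrt{\frac q{1-q}}\,\big\{|A|(1-q)-\Gamma_1\big\}.$$

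Next expand $\sum_\theta\chi_\theta^2$. The diagonal terms integrate to $|A|$. Fix an ordered pair $i\ne j$ and a set $\theta$ containing neither. The four vertices $\theta$, $\theta+i$, $\theta+j$ and $\theta+i+j$ together contribute $2(\psi_{\theta+i}\psi_{\theta+j}-\psi_\theta\psi_{\theta+i+j})$. Hence
$$\int\sum_\theta\chi_\theta^2=|A|+\frac{2q}{1-q}\Gamma_2.$$
Combining the two identities,
$$0\le\int\sum_\theta\big\{(|\theta|-\hat V)\psi_\theta-\sqrt{q(1-q)}\,\chi_\theta\big\}^2=\mathbb E(|\theta|-\hat V)^2-|A|q(1-q)+2q\Gamma_1+2q^2\Gamma_2.$$
The result follows because $\operatorname{Var}\hat V=|A|q(1-q)-\mathbb E(|\theta|-\hat V)^2$. ∎

### S3. Proof of Theorem 2

**Proposition 1.** Suppose that Assumptions 1–3 hold. Let $D\subset[p]$ have size $d\ge2s$, and let $|x_j|\le a$ for $j\in D$. Suppose that, for a small constant $c_1$,
$$a\le c_1(nL)^{-1/2},\qquad\phi:=Ba^2/d\le c_1.$$

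(i) If $|F_j(x_j)|\ge t$ for all $j\in D$, then $\mathcal R(F)\ge t/2$.

(ii) If the $F_j(x_j)$ have a common sign and magnitudes in $[t,2t]$, then $\mathcal R(F)\ge ct\min(s,\sqrt{s/\phi})$.

Both bounds hold on the subclass with $g=0$, identity covariances, and a common coefficient vector supported in $D$ with $\beta_j\in\{0,x_j\}$.

We prove the proposition in four steps. Fix an STDP protocol. We give the target $n$ records, of which the protocol ignores $n-n_0$.

#### Step 1: Reduction to bounded product likelihoods

For $\theta\subset D$, let $\beta_\theta$ have entries $x_j\mathbb I(j\in\theta)$. For $|\theta|\le s$, let $P_\theta$ be the model in which every site has
$$X\sim\mathrm N(0,I),\qquad Y=X^\top\beta_\theta+e,\qquad\operatorname{Var}e=1-\|\beta_\theta\|_2^2.\tag{S3}$$
The variable $W$ is independent of the rest and has a fixed law. This model satisfies Assumptions 1 and 2. Equivalently, $Y\sim\mathrm N(0,1)$ and $X\mid Y\sim\mathrm N(\beta_\theta Y,I-\beta_\theta\beta_\theta^\top)$.

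Let $P'_\theta$ replace this conditional covariance by $I$. The Kullback–Leibler divergence per record is at most $\|\beta_\theta\|_2^4/2$. Thus
$$\mathrm{KL}(P_\theta\|P'_\theta)\le Ns^2a^4\le c_1^4.$$

Write $\mathbf y_k,\mathbf x_{kj}\in\mathbb R^n$ for the response vector and the $j$-th design column at site $k$. Then
$$\frac{dP'_\theta}{dP_\emptyset}=\prod_{k=0}^K\prod_{j\in\theta}\tilde U_{kj},\qquad\tilde U_{kj}=\exp\big(x_j\mathbf y_k^\top\mathbf x_{kj}-x_j^2\|\mathbf y_k\|_2^2/2\big).$$
Let $\tau=C_4a\sqrt{nL}$ with $C_4$ large, and take $c_1$ small enough that $\tau\le1/4$. Define
$$U_{kj}=1+\Pi_{\tau/2}(\tilde U_{kj}-1)-\mathbb E_{P_\emptyset}\{\Pi_{\tau/2}(\tilde U_{kj}-1)\mid\mathbf y_k\}.$$
Then $|U_{kj}-1|\le\tau$ and $\mathbb E_{P_\emptyset}(U_{kj}\mid\mathbf y_k)=1$. Also, $U_{kj}$ is $2a|y_{kl}|$-Lipschitz in the $l$-th entry of $\mathbf x_{kj}$.

For every $\theta\subset D$, define a probability measure $Q_\theta$ by
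$$\frac{dQ_\theta}{dP_\emptyset}=\prod_{k=0}^K\prod_{j\in\theta}U_{kj}.$$
Under $Q_\theta$, the sites are independent and the columns are independent given the responses. The columns outside $\theta$ are standard Gaussian.

The event $\|\mathbf y_k\|_2^2>4n$ has probability at most $e^{-3L}$. On its complement, under $P_\emptyset$, the variable $\log\tilde U_{kj}$ is conditionally Gaussian with variance at most $4na^2$. Hence, conditionally,
$$\mathbb E(\tilde U_{kj}-1)^2\le1,\qquad\mathbb P(|\tilde U_{kj}-1|>\tau/2)\le e^{-6L}.$$
By Cauchy–Schwarz, and because $\mathbb E(|\tilde U_{kj}-1|\mid\mathbf y_k)\le2$ always,
$$\mathbb E|U_{kj}-\tilde U_{kj}|\le2\,\mathbb E(|\tilde U_{kj}-1|-\tau/2)_+\le Ce^{-3L}.$$
Summing over sites and columns, and applying Pinsker's inequality to $P_\theta$ and $P_\theta'$, gives
$$\mathrm{TV}(P_\theta,Q_\theta)\le0.02\qquad(|\theta|\le s).\tag{S4}$$

From now on, $\mathbb E_\theta$ refers to $Q_\theta$. For $A\subset D$, let $\mathcal G_A$ be generated by the transcript and all data except the columns $\mathbf x_{kj}$ with $j\in A$. For subsets of $A$, let $\rho_A$ denote the affinity of the corresponding laws on $\mathcal G_A$.

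*The sites are conditionally independent given $\mathcal G_A$.* Indeed, given the past, each message depends only on the data and randomness of one site. Conditioning on it preserves independence between sites. The same is true of conditioning on a part of each site's data.

Consequently, for $\theta\subset A$ and $j\in A\setminus\theta$, the likelihood ratio of $Q_{\theta+j}$ to $Q_\theta$ on $\mathcal G_A$ is
$$\Lambda_j=\prod_ku_{kj},\qquad u_{kj}=\mathbb E_\theta(U_{kj}\mid\mathcal G_A).\tag{S5}$$
We will repeatedly use
$$1-\sqrt z\le-\tfrac12\log z\quad(z>0),\qquad-\log(1+z)\le-z+z^2\quad(z\ge-1/2).\tag{S6}$$

#### Step 2: First differences

This is the only step that uses privacy. It adapts the tracing argument of Dwork et al. (2015) and Cai et al. (2021).

**Lemma 3.** For all $\theta\subset A\subset D$,
$$\sum_{j\in A\setminus\theta}\{1-\rho_A(\theta,\theta+j)\}\le CBa^2.$$

*Proof.* By (S5), (S6) and $\mathbb E_\theta u_{kj}=1$, the left side is at most $\frac12\sum_k\sum_j\mathbb E_\theta(u_{kj}-1)^2$.

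Fix $k$, and condition on all data except the columns in $A\setminus\theta$ at site $k$. These columns form a matrix with independent standard Gaussian entries. Under this conditioning, put
$$b_j(T)=\mathbb E(U_{kj}-1\mid T)\in[-\tau,\tau],\qquad V=\mathbb E\|b(T)\|_2^2.$$
By Jensen's inequality, $\sum_j\mathbb E_\theta(u_{kj}-1)^2\le\mathbb E_\theta V$.

Expose the rows one at a time, and write $U_{kj}-1=\sum_{l=1}^nm_{lj}$ as a sum of martingale differences. Given the earlier rows, the coordinates of $m_l=(m_{lj})_j$ are independent and centered. By the Lipschitz property, their variances are at most $4a^2y_{kl}^2$. Moreover,
$$V=\sum_l\mathbb E\,b(T)^\top m_l.$$

Let $T'$ be a transcript generated after replacing row $l$ of the matrix by an independent copy. For any function $\varphi$ with $|\varphi|\le\varphi_0$, apply Definition 1 to its positive and negative parts. Given both datasets, this yields
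$$\mathbb E\varphi(T)\le\mathbb E\varphi(T')+2\epsilon\,\mathbb E|\varphi(T')|+2\delta\varphi_0.$$
Take $\varphi=b(\cdot)^\top m_l$ and $\varphi_0=\tau\|m_l\|_1$, and average over the datasets.

The original row $l$ is independent of $T'$ and the other rows, and $T'$ has the same law as $T$. Thus $\varphi(T')$ has mean zero and second moment at most $4a^2y_{kl}^2V$. Also $\mathbb E\|m_l\|_1\le2pa|y_{kl}|$. Summing over $l$,
$$V\le4\epsilon a\|\mathbf y_k\|_1\sqrt V+4\delta\tau pa\|\mathbf y_k\|_1.$$
It follows that $V\le16\epsilon^2a^2\|\mathbf y_k\|_1^2+8\delta\tau pa\|\mathbf y_k\|_1$. Since $\delta\le1/(np)$ and $n\epsilon^2\ge L$,
$$\mathbb E_\theta V\lesssim n^2\epsilon^2a^2+a^2\sqrt{nL}\lesssim n^2\epsilon^2a^2.$$
Sum over the $K+1$ sites. ∎

Take $\theta=\emptyset$ and $A=D$. Some $j\in D$ has $1-\rho_D(\emptyset,\{j\})\le C\phi$. By (S4), the transcript laws under $P_\emptyset$ and $P_{\{j\}}$ are then at total variation distance at most $1/2$, for small $c_1$. Their functional values differ by at least $t$. Since $1-2\alpha>1/2$, part (i) of the proposition follows.

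#### Step 3: Second differences

We now reveal a random set of null columns. This weakens posterior correlations, as in the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

Fix $\mu\in[s/4,s/2]$ and draw $\nu$ uniformly from $[0,1/2]$. Let $A$ contain each element of $D$ independently with probability $1-\nu$. Let $\theta$ contain each element of $A$ independently with probability
$$q=\frac\mu{d(1-\nu)}\le\frac{2\mu}d\le\frac12.$$
Finally, generate the data from $Q_\theta$ and run the protocol. This construction has three properties.

- The law of $(\nu,A)$ does not depend on $\mu$.
- The set $\theta$ is independent of $\nu$, and contains each element of $D$ independently with probability $\mu/d$.
- Given $(\theta,\nu)$, each element of $D\setminus\theta$ lies outside $A$ independently with probability $\zeta=\nu/(1-\mu/d)$. The variable $\zeta$ takes values in $[0,1]$ and has density at most 2.

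Let $\Gamma_1,\Gamma_2$ be the quantities in Lemma 2, given $(\nu,A)$, for the experiment $\mathcal G_A$.

**Lemma 4.** $\mathbb E(q^2\Gamma_2)\le CK\tau^2\mu^2/d$.

*Proof.* Fix $\theta\subset A$. For $i,j\in A\setminus\theta$, define
$$C^k_{ij}=\frac{\operatorname{Cov}_\theta(U_{ki},U_{kj}\mid\mathcal G_A)}{u_{ki}u_{kj}}.$$
Each matrix $C^k$ is positive semidefinite, with $|C^k_{ij}|\le2\tau^2$. For $i\ne j$, the likelihood ratio of $Q_{\theta+i+j}$ to $Q_\theta$ on $\mathcal G_A$ is $\Lambda_i\Lambda_j\prod_k(1+C^k_{ij})$. By (S6),
$$\begin{aligned}\rho_A(\theta+i,\theta+j)-\rho_A(\theta,\theta+i+j)&=\mathbb E_\theta\sqrt{\Lambda_i\Lambda_j}\Big\{1-\prod_k(1+C^k_{ij})^{1/2}\Big\}\\&\le\frac12\sum_k\mathbb E_\theta\sqrt{\Lambda_i\Lambda_j}\,\big\{-C^k_{ij}+(C^k_{ij})^2\big\}.\end{aligned}$$

*The linear term.* Positive semidefiniteness gives
$$-\sum_{i\ne j}\sqrt{\Lambda_i\Lambda_j}\,C^k_{ij}\le\sum_i\Lambda_iC^k_{ii}\le2\tau^2\sum_i\Lambda_i.$$
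The right side has expectation at most $2\tau^2d$.

*The quadratic term.* By symmetry and $2\sqrt{\Lambda_i\Lambda_j}\le\Lambda_i+\Lambda_j$,
$$\sum_{i\ne j}\mathbb E_\theta\sqrt{\Lambda_i\Lambda_j}\,(C^k_{ij})^2\le\sum_{i\ne j}\mathbb E_{\theta+i}(C^k_{ij})^2.$$
Given $\mathcal G_A$, the law of site $k$ under $Q_{\theta+i}$ is its law under $Q_\theta$ tilted by $U_{ki}$. Therefore, with all moments conditional on $\mathcal G_A$,
$$u_{kj}C^k_{ij}=\mathbb E_{\theta+i}U_{kj}-\mathbb E_\theta U_{kj}=-\frac{\operatorname{Cov}_{\theta+i}(U_{ki}^{-1},U_{kj})}{\mathbb E_{\theta+i}U_{ki}^{-1}}.$$
Since $\tau\le1/4$, this implies $|C^k_{ij}|\le2|\operatorname{Cov}_{\theta+i}(U_{ki}^{-1},U_{kj}\mid\mathcal G_A)|$.

Now average over $\theta$. In the quadratic term, rename $\theta+i$ as $\theta$, which multiplies its prior weight by $(1-q)/q\le1/q$. We obtain
$$q^2\Gamma_2\le(K+1)q^2\tau^2d+2q\sum_k\mathbb E\Big(\sum_{i\in\theta}S_{ki}\,\Big|\,\nu,A\Big),\tag{S7}$$
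where
$$S_{ki}=\sum_{j\in A\setminus\theta}\mathbb E_\theta\big\{\operatorname{Cov}_\theta(U_{ki}^{-1},U_{kj}\mid\mathcal G_A)^2\big\}.$$

*Averaging over the revealed columns.* Fix $\theta$, $k$ and $i\in\theta$. For $P\subset D\setminus\theta$, let
$$m(P)=\mathbb E_\theta\operatorname{Var}_\theta(U_{ki}^{-1}\mid\mathcal G_{D\setminus P}).$$
The function $m$ is nonincreasing in $P$ and takes values in $[0,2\tau^2]$.

For $j\in D\setminus(\theta\cup P)$, the variable $U_{kj}$ is $\mathcal G_{D\setminus(P+j)}$-measurable and has conditional variance at most $\tau^2$ given $\mathcal G_{D\setminus P}$. The law of total variance and Cauchy–Schwarz give
$$m(P)-m(P+j)\ge\tau^{-2}\,\mathbb E_\theta\big\{\operatorname{Cov}_\theta(U_{ki}^{-1},U_{kj}\mid\mathcal G_{D\setminus P})^2\big\}.$$
Let $P_\zeta$ contain each element of $D\setminus\theta$ independently with probability $\zeta$. Differentiating the polynomial $\mathbb E\,m(P_\zeta)$ gives
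$$-\frac d{d\zeta}\mathbb E\,m(P_\zeta)=\sum_{j\in D\setminus\theta}\mathbb E\{m(P_\zeta-j)-m(P_\zeta+j)\}\ge\tau^{-2}\,\mathbb E(S_{ki}\mid\theta,\zeta).$$
The inequality keeps only the terms with $j\notin P_\zeta$; the other terms are nonnegative. Integrate, using that the density of $\zeta$ is at most 2. This gives $\mathbb E(S_{ki}\mid\theta)\le4\tau^4$.

Insert this in (S7), with $q\le2\mu/d$ and $\mathbb E|\theta|=\mu$. Then
$$\mathbb E(q^2\Gamma_2)\le(K+1)(4\tau^2+16\tau^4)\mu^2/d.\qquad∎$$

#### Step 4: Indistinguishable numbers of signals

Consider the observation $O=(\nu,A,\mathcal G_A)$ as an experiment with parameter $\mu$. Its score is
$$\frac{\mathbb E(|\theta|\mid O)-q|A|}{\mu(1-q)}.$$
Apply Lemma 2 given $(\nu,A)$, and then Lemmas 3 and 4. The Fisher information satisfies
$$\mathcal I(\mu)\le\frac4{\mu^2}\mathbb E(2q\Gamma_1+2q^2\Gamma_2)\lesssim\frac{Ba^2}{\mu d}+\frac{KnLa^2}d\lesssim\frac\phi s.$$
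The last step uses $sL\le n\epsilon^2$.

Take $\mu_0=s/4$ and $\mu_1=\mu_0+\Delta$, where $\Delta=\min(s/4,c_2\sqrt{s/\phi})$. For small $c_2$, the two laws of the transcript have total variation distance at most
$$\frac12\int_{\mu_0}^{\mu_1}\sqrt{\mathcal I(\mu)}\,d\mu\le0.1.\tag{S8}$$

If $s$ is bounded by a constant, part (ii) follows from part (i). Otherwise, for small $c_1$, we may assume that $\Delta\ge100\sqrt s$ and $s\ge200$.

Under the two priors, the means of $F(\beta_\theta)$ differ by at least $t\Delta$, and the variances are at most $2t^2s$. By Chebyshev's inequality, under each prior and with probability at least $0.98$, we have $|\theta|\le s$ and $F(\beta_\theta)$ is within $t\Delta/4$ of its mean.

Suppose that an estimator has error less than $t\Delta/4$ with probability at least $0.9$ under every $P_\theta$ with $|\theta|\le s$. Compare it with the midpoint of the two means. By (S4), this test errs with probability at most $0.14$ under each mixture of the $Q_\theta$. This contradicts (S8). Hence $\mathcal R(F)\ge t\Delta/4$, and Proposition 1 is proved. ∎

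#### Completion of the proof

Let $\kappa_-=cL^{-1/2}$ with $c$ small. Fix a pair $(a,d)$ that is admissible in (2.1) and has $t=\omega_{(d)}(\kappa_-a)/2>0$. There are $d$ indices $j$ and values $|x_j|\le\kappa_-a$ such that $|F_j(x_j)|\ge t$.

Put the indices with $|F_j(x_j)|\ge st$ in one class. Divide the others by sign and by the dyadic interval $[2^it,2^{i+1}t)$ containing $|F_j(x_j)|$. There are at most $CL$ classes, so some class $D$ satisfies
$$|D|\ge\frac d{CL}\ge\frac{n\epsilon^2}{CL}\ge2s.$$
For small $c$, we have $\kappa_-a\le c_1(nL)^{-1/2}$ and
$$\phi=\frac{B\kappa_-^2a^2}{|D|}\le c_1\frac{Ba^2}d\le c_1.$$
Apply Proposition 1(i) if $D$ is the first class, and Proposition 1(ii) otherwise. In both cases,
$$\mathcal R(F)\gtrsim t\min\big(s,\sqrt{sd/(Ba^2)}\big).$$
Taking the supremum gives $\mathcal R(F)\gtrsim\Psi(\kappa_-)$.

Finally, take a pair $(\beta,\beta')$ in the definition of $\Omega_2(h)$. Use standard Gaussian designs and errors, with $g=0$. Give every source the coefficient $\beta$, and give the target either $\beta$ or $\beta'$. The divergence between the two data laws is at most $n_0h^2/2\le1/2$, so their total variation distance is at most $1/2$. Hence $\mathcal R(F)\ge\Omega_2(h)/2$. ∎

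### S4. Proofs of the Corollaries

We need two non-private bounds. They follow from standard arguments, as in Cai and Guo (2017).

**Lemma 5.** Under Assumptions 1–3,
$$\mathcal R(F)\ge\tfrac12\Omega_2\big((2N)^{-1/2}\big),\qquad\mathcal R(F)\gtrsim\max_{d\le s^2}\sqrt d\;\omega_{(d)}(cN^{-1/2}).$$

*Proof.* The first bound is the preceding two-point argument, with all sites changing their coefficient together. There are at most $2N$ records.

For the second, choose $d'=\lceil d/2\rceil$ indices and values $|x_j|\le cN^{-1/2}$ for which the $F_j(x_j)$ have a common sign and magnitude at least $\omega_{(d)}(cN^{-1/2})/2$. Let $\theta,\theta'$ be independent uniform subsets of these indices, each of size $m=\lceil\sqrt{d'}\rceil\le s$.

In model (S3), Gaussian integration gives
$$1+\chi^2(\mathbb EP_\theta\,\|\,P_\emptyset)=\mathbb E(1-\beta_\theta^\top\beta_{\theta'})^{-(N+n_0)}\le\mathbb E\,e^{4c^2|\theta\cap\theta'|}\le\exp\Big\{\frac{m^2}{d'}(e^{4c^2}-1)\Big\}.$$
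The last step bounds the hypergeometric moment generating function by the binomial one. Since $m^2\le4d'$, the total variation distance is at most $1/2$ for small $c$. Meanwhile $F(0)=0$ and $|F(\beta_\theta)|\ge m\,\omega_{(d)}(cN^{-1/2})/2$. ∎

**Proof of Corollary 1(i).** Concavity makes $G$ subadditive and $G(a)/a$ nonincreasing. Together with Jensen's inequality, this gives
$$\Omega_2(h)=sG(h/\sqrt s),\qquad\Omega_\infty(t)\le sG(t).$$
The supremum in (2.1) is attained with $d=p$, so
$$\Psi(\kappa)=\sup_{N^{-1/2}\le a\le\sqrt{\bar v}}G(\kappa a)\min\big(s,\sqrt{sv}/a\big).$$
Let $a_*=\max\{N^{-1/2},\,n^{-1/2}\wedge\sqrt{v/s}\}$. The monotonicity of $G(a)$ and of $G(a)/a$ gives $\Psi(\kappa)\le sG(\kappa a_*)$, with equality when $a_*>N^{-1/2}$. When $a_*=N^{-1/2}$, Lemma 5 with $d=s^2$ supplies the lower bound. Theorems 1 and 2 complete the proof. ∎

For (ii) and (iii), fix a vector $y$ with $\|y\|_0\le s^2$. The remainder in (S1) contributes at most
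$$C\|y\|_1sL^2/n\le C\|y\|_2N^{-1/2}$$
to $y^\top(\tilde\beta-\bar\beta)$, because $Ks^4L^4\le n$. The other terms are centered, with variance at most $C\|y\|_2^2/N$. Hence, with probability at least $1-\alpha/2$,
$$|y^\top(\tilde\beta-\bar\beta)|\le C\|y\|_2N^{-1/2}.\tag{S9}$$

**Proof of Corollary 1(ii).** Let $H$ index the $s^2$ largest loadings in absolute value. Apply (S9) with $y=x_H$, and use the first bound of Theorem 1. Then
$$|x^\top(\beta^\flat-\bar\beta)|\lesssim\frac{\|x\|_{(s^2)}+\kappa_+s|x_{(s^2)}|}{\sqrt N}\lesssim\frac{\kappa_+\|x\|_{(s^2)}}{\sqrt N}.$$
This is matched by Lemma 5, since $\max_{d\le s^2}d\,x_{(d)}^2\ge\|x\|_{(s^2)}^2/(1+2\log s)$.

Also $\Omega_2(h)=h\|x\|_{(s)}$. Taking the largest admissible $a$ in (2.1) gives
$$\Psi(\kappa)=\kappa\max_{n\epsilon^2\le d\le p}|x_{(d)}|\min\big(s/\sqrt n,\sqrt{sd/B}\big).$$
For $d<n\epsilon^2$, we have $\sqrt{sd/B}\le\sqrt{(s\wedge d)/N}$. Those terms are at most $\|x\|_{(s^2)}/\sqrt N$ and may be included in the maximum. ∎

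**Proof of Corollary 1(iii).** Take $H=\emptyset$, and apply (S9) with $y=\bar\beta$. Expanding the squares on the support of $\bar\beta$ gives
$$\big|\|\beta^\flat\|_2^2-\|\bar\beta\|_2^2\big|\le2|\bar\beta^\top(\tilde\beta-\bar\beta)|+\frac{2s\kappa_+^2}N\lesssim\frac r{\sqrt N}+\frac{s\kappa_+^2}N.$$
For $t\le r$, we have $rt\le\Omega_2(t)\le2rt$. Lemma 5 therefore gives the lower bounds $r/\sqrt N$ and $s/N$.

The supremum in (2.1) is attained at $d=p$ and $a=\sqrt{\bar v}$. This gives
$$\Psi(\kappa)=\kappa^2\min\big(s/n,\sqrt{sv/n},\sqrt s\,v\big).$$
Theorems 1 and 2 complete the proof. ∎

**Proof of Corollary 2.** Take $F_j(x)=\mathbb I(|x|\ge a_0/2)$ and $H=\emptyset$. In both ranges, $a_0\ge4\kappa_+N^{-1/2}$. Hence $F(\beta^\flat)=\|\beta^{(0)}\|_0$ on the event in Theorem 1.

Only scales $a\ge a_0/(2\kappa_+)$ contribute to $\Psi(\kappa_+)$. Thus
$$\Psi(\kappa_+)\le\min\big(s,2\kappa_+\sqrt{sv}/a_0\big),$$
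and $\Psi(\kappa_+)=0$ when $a_0>2\kappa_+\sqrt{\bar v}$.

For the lower bound, apply Proposition 1(ii) with $D=[p]$, $x_j=a_0$, $t=1$ and $\phi=a_0^2/v$. ∎
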